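# On Generalization of Meta-learning: A Short Proof via First Visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learning is useful only if a learning algorithm fitted to some tasks also works on new ones. Al-Shedivat, Li, Xing, and Talwalkar (2021) bounded the transfer risk of MAML, Reptile, and ProtoNets by chaining three theorems from stability theory. We prove their main theorem in a few lines, using a single training run. Each task is evaluated just before the optimizer first visits it, and the later change in its loss is controlled by counting visited tasks. The only external tool is the Azuma–Hoeffding inequality. The proof needs no smoothness, and the number $T'$ of meta-training steps enters as $T'/n$ rather than $T'/\sqrt n$, where $n$ is the number of tasks. A separate short argument recovers, with smaller constants, the smoothness-dependent expressions in their appendix.

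## 1 Introduction

When a model is personalized to the users of a federated system, both the number of users and the number of labels per user are limited. Meta-learning methods spend these two resources differently. Al-Shedivat et al. [1] made the difference precise for methods trained by the stochastic gradient method (SGM). With $n$ tasks of $m$ points each, methods that score adaptation on held-out points, such as MAML and ProtoNets, have meta-generalization error of order at most $1/\sqrt n$. For methods that score adaptation on the points used to adapt, such as Reptile, the bound has an extra term of order $1/m$.

The proof in [1] delegates most of its work. It takes the stability of non-convex SGM from Hardt et al. [2], who couple two runs, condition on a burn-in period, solve a recursion for the expected distance between the runs, and optimize the burn-in. It converts stability into generalization through Bousquet and Elisseeff [3], who use sample replacement and McDiarmid's inequality. Finally, it joins the inner and outer loops through Maurer [4].

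We show that the first two stages can be replaced by a count. Until SGM first visits a task, that task is a valid test sample. After $t$ steps at most $t$ tasks have been visited, and step $t$ has size at most $c/t$. These two factors cancel, so each step adds only $O(1/n)$ to the generalization gap.

**Contributions.**

1. We give a self-contained proof of both parts of the main theorem of [1] (Theorems 1 and 2). It uses no stability and no second run. It also drops smoothness and monotonicity of the step sizes, and it gives a stronger bound.
2. We also prove the explicit version of the theorem from the appendix of [1], which is sublinear in the number of steps for smooth losses (Theorem 3). This argument is not needed for Theorem 2.
3. All bounds hold for every order of visiting the tasks that is independent of the data. They apply both to the realized run and to the average over runs.

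## 2 Related Work

**Meta-learning theory.** Splitting the error into an across-task part and a within-task part is due to Maurer [4]. Chen et al. [5] and Al-Shedivat et al. [1] observed that the second part vanishes for held-out objectives. We keep both ideas. Guan et al. [6] sharpened the stability analysis of held-out objectives. All of these works proceed through stability.

**Generalization of SGM.** The time at which an example is first used is central to Hardt et al. [2], and also appears in Kuzborskij and Lampert [7] and Bassily et al. [8]. There it marks the moment when two coupled runs separate. The shortest earlier route we know to a bound linear in the number of steps is Lei's [9, Corollary 4.15]. It obtains stability $O(MT/n)$ for losses bounded by $M$, without smoothness, from the probability that an example is ever sampled. That route still needs a stability-to-generalization theorem, and it does not give the dependence on the Lipschitz constant. Nikolakakis et al. [10] handle arbitrary data-independent schedules in expectation by summing sensitivities over examples. We use that idea in Theorem 3.

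**Martingale bounds.** Testing on an example just before training on it is the progressive validation of Blum et al. [11] and the online-to-batch argument of Cesa-Bianchi et al. [12]. These control the average risk of the iterates of a single pass. What we add is the count that connects this martingale to the generalization gap of the last iterate when examples are revisited.

**Sharper stability bounds.** The factor $\sqrt n$ lost in [3] can be largely or entirely removed for general stable algorithms by considerably deeper arguments [13, 14, 15]. Our contribution is therefore the proof rather than the removal of that factor. The bounds of [15] allow unequal sensitivities, measured by their root mean square. Theorem 3 needs only their sum, and an elementary ordering argument suffices.

## 3 Background

### 3.1 Meta-learning Formulation

A task is generated by drawing a distribution $\mathcal D\sim\mathbb P$ and then a sample $S\sim\mathcal D^m$ of labeled points. The meta-sample $\mathbb S=(S_1,\dots,S_n)$ consists of $n$ independent tasks. A learning algorithm $A_\theta$, parametrized by $\theta$, maps a sample to a model. The loss $\ell$ takes values in $[0,M]$, and the transfer risk is

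$$
\mathcal R(A_\theta)=\mathbb E_{\mathcal D\sim\mathbb P}\,\mathbb E_{S\sim\mathcal D^m}\,\mathbb E_{(x,y)\sim\mathcal D}\;\ell\big(A_\theta(S)(x),y\big).
$$

There are two ways to score an algorithm on one task:

$$
\hat R(A_\theta,S)=\frac1m\sum_{(x,y)\in S}\ell\big(A_\theta(S)(x),y\big),\qquad
\hat R_Q(A_\theta,S)=\frac1{|Q|}\sum_{(x,y)\in Q}\ell\big(A_\theta(S\setminus Q)(x),y\big).
$$

The positions of the query set $Q\subset S$ are chosen independently of the data. Averaging these scores over $\mathbb S$ gives the *empirical estimator* $\mathcal L_{\rm emp}(A_\theta;\mathbb S)$ and the *Q-estimator* $\mathcal L_Q(A_\theta;\mathbb S)$. For the Q-estimator, $\mathcal R$ is defined with $A_\theta(S\setminus Q)$ in place of $A_\theta(S)$, as in [1, Appendix B.2].

If the inner loop or the split is randomized, $\mathcal R$ also averages over its seed. In the estimators, an independent seed may be attached to each task, or the seed may be averaged out. The proofs are the same in both cases. All functions are assumed measurable.

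### 3.2 The Stochastic Gradient Method

Both loops have the following form, taken from [2]. Given a loss $h(w,z)\in[0,M]$ and i.i.d. data $Z_1,\dots,Z_N$, SGM computes

$$
w_t=w_{t-1}-\alpha_t\nabla h(w_{t-1},Z_{i_t}),\qquad 0\le\alpha_t\le c/t,\qquad t=1,\dots,T.
$$

The *schedule* consists of $w_0$, the indices $i_t$, and the step sizes, and is independent of the data. This includes uniform sampling and random permutations. The loss is *$L$-Lipschitz* if $\|\nabla h(w,z)\|\le L$ for all $w,z$. It is *$\gamma$-smooth* if every $\nabla h(\cdot,z)$ is $\gamma$-Lipschitz.

**Notation.** We write

$$
H(w)=\mathbb E_Z\,h(w,Z),\qquad g(w,z)=H(w)-h(w,z),\qquad \operatorname{gap}(w)=\frac1N\sum_{i=1}^N g(w,Z_i).
$$

For a confidence parameter $\delta\in(0,1]$, let $\varepsilon_N=\sqrt{\ln(1/\delta)/(2N)}$.

In the inner loop the data are labeled points, and the constants are $L,\gamma,c,T$. In the outer loop the data are tasks, $h$ is $\hat R$ or $\hat R_Q$, and the constants are $L',\gamma',c',T'$. Assuming that the estimator is Lipschitz or smooth for every meta-sample is the same as assuming it for every task: take all $S_i$ equal in one direction, and average in the other.

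### 3.3 Known Meta-generalization Bounds

The main theorem of [1, Section 4.1] assumes that the outer loop is SGM on a Lipschitz and smooth loss, with non-increasing step sizes. For $\mathcal L_{\rm emp}$, it assumes the same of the inner loop. It states that, with probability at least $1-\delta$, the learned algorithm satisfies, respectively,

$$
\mathcal R-\mathcal L_Q\le O\!\left(L'^2T'\sqrt{\tfrac{\ln(1/\delta)}n}\right),\qquad
\mathcal R-\mathcal L_{\rm emp}\le O\!\left(L'^2T'\sqrt{\tfrac{\ln(1/\delta)}n}+\frac{L^2T}m\right).\tag{1}
$$

In [1, Appendix B.2] the right-hand sides are given explicitly as $B'$ and $B'+B$, where, after rearranging,

$$
B'=\frac{2C'}{n-1}+\left(\frac{4nC'}{n-1}+M\right)\varepsilon_n,\qquad B=\frac{2C}{m-1}.\tag{2}
$$

Here

$$
C=\left(1+\frac1q\right)(2cL^2)^{\frac1{1+q}}(MT)^{\frac q{1+q}},\qquad q=\gamma c>0,\tag{3}
$$

and $C'$ is the same expression in the primed constants. In [1], $C$ and $C'$ are computed for losses in $[0,1]$, which corresponds to $M=1$ in (3).

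In passing from (2) to (1), the $O$-notation suppresses the step-size and smoothness constants, and absorbs $M\varepsilon_n$ and the $1/n$ term. We keep all terms explicit.

## 4 Analysis

We first state a bound for one run of SGM and then apply it to each loop. Complete proofs are in Appendix A.

### 4.1 Meta-generalization via First Visits

Evaluate each data point at the last iterate computed before that point is used. The resulting errors are martingale differences. The gap of the final iterate differs from their average only through the later movement of the iterates, and step $t$ contributes to this difference for at most $t$ points.

**Theorem 1.** *Let $h\in[0,M]$ be $L$-Lipschitz. For every schedule, the output of SGM satisfies*

$$
\mathbb E\operatorname{gap}(w_T)\le\frac{2cL^2T}N,
$$

*and, with probability at least $1-\delta$,*

$$
\operatorname{gap}(w_T)\le\frac{2cL^2T}N+M\varepsilon_N .
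$$

Using the tail bound across tasks and the expectation bound within tasks gives the main result.

**Theorem 2.** *Let $A$ be the algorithm produced by $T'$ steps of SGM on an $L'$-Lipschitz estimator $\mathcal L$, with step sizes $\alpha'_t\le c'/t$. With probability at least $1-\delta$:*

1. *If $\mathcal L=\mathcal L_Q$, then*
$$
\mathcal R(A)-\mathcal L(A;\mathbb S)\le\frac{2c'L'^2T'}n+M\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{4}
$$
2. *If $\mathcal L=\mathcal L_{\rm emp}$ and every $A_\theta$ runs $T$ steps of SGM on an $L$-Lipschitz loss, with step sizes $\alpha_t\le c/t$, then*
$$
\mathcal R(A)-\mathcal L(A;\mathbb S)\le\frac{2c'L'^2T'}n+M\sqrt{\frac{\ln(1/\delta)}{2n}}+\frac{2cL^2T}m.\tag{5}
$$

This gives (1) under the conventions of [1]. Indeed, for $\delta\le e^{-1/n}$ we have $1/n\le\sqrt{\ln(1/\delta)/n}$, so the right-hand side of (4) is at most $(2c'L'^2T'+M)\sqrt{\ln(1/\delta)/n}$.

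**Observations.**

- **O1.** In (4), $T'$ is divided by $n$ and does not multiply the confidence term. With the other constants fixed, the bound vanishes when $T'=o(n)$, whereas (1) requires $T'=o(\sqrt n)$.
- **O2.** The proof uses only the length of an update and the set of tasks it depends on. If the outer update directions have norm at most $G$, the bounds hold with $L'G$ in place of $L'^2$, even if the directions are not gradients. This covers the actual Reptile update, whose direction is the displacement of the inner loop and has norm at most $cL(1+\ln T)$.
- **O3.** With mini-batches of size $b$, at most $bt$ points are visited in $t$ steps. The corresponding term in (4) or (5) is then multiplied by $b$.

### 4.2 Recovering the Explicit Constants

For smooth losses, (2) grows sublinearly in the number of steps, so it can be smaller than (4) and (5) on long runs. We prove this version directly as well.

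For a fixed schedule, the output may be very sensitive to a few data points, but the sensitivities sum to at most $C$. A bound on the sum is enough if the points are revealed from the most influential to the least.

**Theorem 3.** *In Theorem 1, suppose that $h$ is also $\gamma$-smooth. Then $\mathbb E\operatorname{gap}(w_T)\le C/N$ and, with probability at least $1-\delta$,*

$$
\operatorname{gap}(w_T)\le\frac CN+(2C+M)\varepsilon_N .
$$

*Consequently, if the losses in Theorem 2 are also smooth, the right-hand sides of (4) and (5) can be replaced, respectively, by*

$$
\frac{C'}n+(2C'+M)\varepsilon_n\qquad\text{and}\qquad\frac{C'}n+(2C'+M)\varepsilon_n+\frac Cm .
$$

Term by term, these expressions are at most $B'$ and $B'+B$.

## 5 Conclusion

The bounds (1) follow from two facts: an unvisited task is a test sample, and SGM visits new tasks no faster than the bound $c/t$ on its steps shrinks. The same count inside a task gives the $1/m$ term that separates the empirical estimator from the held-out one. We need smoothness and a comparison of runs only for the sublinear dependence on training time in (2).

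## Appendix A: Proofs

We use one classical inequality. It follows by applying Hoeffding's lemma conditionally to each summand, and then Markov's inequality.

**Azuma–Hoeffding inequality [16, 17].** *For $i=1,\dots,N$, let $X_i$ be a function of $Z_1,\dots,Z_i$. Suppose that, given $Z_1,\dots,Z_{i-1}$, it has mean zero and lies in an interval of length $r$. Then $Y=\sum_iX_i$ satisfies*

$$
\mathbb E\,e^{\lambda Y}\le e^{\lambda^2Nr^2/8}\qquad\text{for all }\lambda>0.\tag{6}
$$

*Any random variable $Y$ satisfying (6) obeys $Y/N\le r\varepsilon_N$ with probability at least $1-\delta$.*

### A.1 Proof of Theorem 1

Fix the schedule. Let $\tau_i$ be the first step that uses index $i$, with $\tau_i=T+1$ if there is none. Relabel the data so that $\tau_1\le\dots\le\tau_N$. They remain i.i.d., because the schedule is independent of them.

The iterate $w_{\tau_i-1}$ is a function of $Z_1,\dots,Z_{i-1}$. Given these variables,

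$$
X_i=g(w_{\tau_i-1},Z_i)
$$

therefore has mean zero and lies in an interval of length $M$.

Each $g(\cdot,z)$ is $2L$-Lipschitz, and $\|w_t-w_{t-1}\|\le cL/t$. At most $t$ indices have $\tau_i\le t$. Telescoping gives

$$
N\operatorname{gap}(w_T)-\sum_{i=1}^NX_i
=\sum_{t=1}^T\ \sum_{i:\,\tau_i\le t}\big[g(w_t,Z_i)-g(w_{t-1},Z_i)\big]
\le\sum_{t=1}^T t\cdot\frac{2cL^2}t=2cL^2T .
$$

Taking expectations proves the first claim. Azuma–Hoeffding with $r=M$ proves the second. ∎

### A.2 Proof of Theorem 2

Apply Theorem 1 to the outer loop, with $Z_i=S_i$ and $h(\theta,S)$ equal to $\hat R_Q(A_\theta,S)$ or $\hat R(A_\theta,S)$. With probability at least $1-\delta$, its output $\theta$ satisfies

$$
H(\theta)-\mathcal L(A_\theta;\mathbb S)\le\frac{2c'L'^2T'}n+M\varepsilon_n .
$$

It remains to compare $H(\theta)$ with $\mathcal R(A_\theta)$.

1. Given $\mathcal D$, each query point has law $\mathcal D$ and is independent of $S\setminus Q$. Hence $\mathcal R(A_\theta)=H(\theta)$ for every $\theta$, which gives (4).
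2. For fixed $\theta$, the difference $\mathcal R(A_\theta)-H(\theta)$ is the expected gap of the inner SGM on $S\sim\mathcal D^m$, averaged over $\mathcal D$. By Theorem 1 it is at most $2cL^2T/m$. This holds for every $\theta$, including the learned one, which gives (5). ∎

### A.3 Proof of Theorem 3

Fix the schedule.

**The sensitivities sum to at most $C$.** Treat the examples fed to the $T$ steps as $T$ separate inputs. Changing only the $t$-th input moves $w_t$ by at most $2cL/t$. As in [2], each later step $s$ is a $(1+q/s)$-Lipschitz map, and

$$
\prod_{s=t+1}^T\Big(1+\frac qs\Big)\le\exp\Big(q\sum_{s=t+1}^T\frac1s\Big)\le\Big(\frac Tt\Big)^q .
$$

So, for every $z$, the loss $h(w_T,z)$ changes by at most

$$
d(t)=\min\{M,\ 2cL^2T^qt^{-1-q}\}.
$$

Replacing $Z_i$ one occurrence at a time therefore changes $h(w_T,z)$, and hence $H(w_T)$, by at most $\beta_i=\sum_{t:\,i_t=i}d(t)$. The function $d$ is non-increasing, and its two branches meet at $u=(2cL^2T^q/M)^{1/(1+q)}$. Thus

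$$
\sum_{i=1}^N\beta_i=\sum_{t=1}^Td(t)\le\int_0^\infty d(t)\,dt=Mu\Big(1+\frac1q\Big)=C .
$$

**Expectation.** Put $G_i=g(w_T,Z_i)$, so that $N\operatorname{gap}(w_T)=\sum_iG_i$. Fix all data except $Z_i$, and write $w(z)$ for the output when $Z_i=z$. With $Z,Z'$ independent copies of $Z_i$, the replacement identity of [3] reads

$$
\big|\mathbb E_{Z_i}G_i\big|=\big|\mathbb E\,[\,h(w(Z),Z')-h(w(Z'),Z')\,]\big|\le\beta_i .\tag{7}
$$

Summing over $i$ gives $\mathbb E\sum_iG_i\le C$.

**Concentration.** Relabel the data so that $\beta_1\ge\dots\ge\beta_N$, and let

$$
F_j=\sum_{i=1}^N\mathbb E[G_i\mid Z_1,\dots,Z_j].
$$

Hold $Z_1,\dots,Z_{j-1}$ fixed and change $Z_j$. The $i$-th summand changes by at most:

- $2\beta_j\le2\beta_i$ if $i<j$, since $H(w_T)$ and $h(w_T,Z_i)$ each change by at most $\beta_j$;
- $\beta_j+M$ if $i=j$, since $H(w_T)$ changes by at most $\beta_j$ and $h\in[0,M]$;
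- $2\beta_i$ if $i>j$, since by (7) this summand always lies in $[-\beta_i,\beta_i]$.

Given $Z_1,\dots,Z_{j-1}$, the difference $F_j-F_{j-1}$ thus has mean zero and lies in an interval of length $2C+M$. Since $F_N=N\operatorname{gap}(w_T)$ and $F_0\le C$, Azuma–Hoeffding gives the tail bound.

The two meta-learning bounds follow from Appendix A.2, with these estimates in place of Theorem 1. ∎

### A.4 Random Schedules

The bounds hold for each fixed schedule $\sigma$. They therefore also hold with probability at least $1-\delta$ jointly over the data and an independent random schedule.

Stability in [2] is defined after averaging over $\sigma$, so (1) and (2) may also be read as statements about the averaged gap. Our bounds hold in that sense too. Both proofs show that

$$
N\operatorname{gap}(w_T)\le K+Y_\sigma ,
$$

where $Y_\sigma$ satisfies (6), and $(K,r)$ is $(2cL^2T,\,M)$ or $(C,\,2C+M)$, independently of $\sigma$. By Jensen's inequality,

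$$
\mathbb E_Z\,e^{\lambda\mathbb E_\sigma Y_\sigma}\le\mathbb E_\sigma\mathbb E_Z\,e^{\lambda Y_\sigma},
$$

so $\mathbb E_\sigma Y_\sigma$ also satisfies (6). The same tail bounds follow for $\mathbb E_\sigma\operatorname{gap}(w_T)$. The comparisons in Appendix A.2 hold for every $\theta$, so they are unaffected by the averaging.
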